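# How Many Neighbours Do Inducing Points Need in Infinite-Width Graph Convolutional Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite-width graph convolutional networks are made scalable with inducing points, and a convenient choice is to treat each inducing point as a node with no neighbours. For an ordinary Gaussian process, enough inducing points remove the approximation error. We show that this fails once a graph convolution lies between two ReLU layers. With unlimited isolated inducing nodes, the variance left unexplained at a data node is bounded above and below by powers of the heterophily of the features around it. We then give the inducing nodes their own graph, with at most $k$ real, possibly negative, weights per row and no edges to the data. At any fixed depth, with unlimited inducing nodes and at least two input features, the worst-case relative error is $k^{-3}$ up to a logarithmic factor. The upper bound does not depend on the size, degrees or feature dimension of the data graph. Finally, we show that approximation error can be mistaken for a benefit of representation learning. On a synthetic task with homophily $h$, the exact neural network Gaussian process has vanishing test log-loss, while its approximation by isolated nodes has loss at least $(1-h)\log 2$. A deep kernel machine using isolated nodes has vanishing loss again.

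## 1 Introduction

A wide, randomly initialized graph convolutional network (Kipf & Welling, 2017) is described by a neural network Gaussian process, or NNGP (Niu et al., 2023). Its kernel is fixed. Anson et al. (2025) introduced the graph convolutional deep kernel machine (DKM), in which a coefficient $\nu$ controls how far the kernel may adapt to the labels, with $\nu=\infty$ giving the NNGP. By varying $\nu$, they found large gains from representation learning on heterophilous graphs and small gains on homophilous ones.

Both models are trained through inducing points. In the inter-domain scheme, which Anson et al. prefer overall, each inducing point is an isolated node. It passes through the same nonlinearities as the data, but is never averaged with anything. The comparison between values of $\nu$ is therefore a comparison between two approximations.

Can isolated nodes stand in for a graph? One might expect that they can, given enough of them, since their inputs are learned freely. We show that they cannot, and that they fail precisely where nearby features disagree. We then determine how quickly the error disappears as the inducing nodes are given neighbours.

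All of our results concern the ReLU architecture in Algorithm 1 of Anson et al., at any depth $L\ge1$. Our contributions are:

- We bound the error of arbitrarily many isolated inducing nodes, above and below, by a local measure of feature heterophily (Section 5.1).
- We show that, for pairwise non-collinear features, a separate inducing graph can remove the error only if its rows are allowed as many nonzero entries as those of the data graph (Section 5.2).
- With $k$ signed weights per row and unlimited inducing nodes, we show that the worst-case error is $k^{-3}$ up to a logarithmic factor. The usual neighbour-sampling argument gives $k^{-1}$ (Section 5.2).
- We construct a task on which the sparse DKM beats the sparse NNGP by a margin proportional to heterophily, although the exact NNGP already solves it (Section 6).

## 2 Related Work

Sparse variational Gaussian processes (Titsias, 2009) become exact when the inducing points include the data, and Burt et al. (2019) showed that far fewer points often suffice. Inter-domain inducing variables (Lázaro-Gredilla & Figueiras-Vidal, 2009) carry no such automatic guarantee. For example, Dutordoir et al. (2021) describe unexplained variance caused by a mismatch between a kernel and its inducing functions. In our setting the inducing points and the data use the same kernel, and only their neighbourhoods differ.

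On graphs, Ng et al. (2018) place inducing points in feature space. Their convolution follows the only nonlinearity, so enough points make the scheme exact. Niu et al. (2023) use nodes of the data graph as landmarks. Opolka & Liò (2020) introduce an inducing graph for link prediction, but do not convolve over it. Milsom et al. (2024) mix inducing points with learned signed weights in a DKM (Yang et al., 2023) for images, which is the closest precedent for the inducing graphs below. Edgeless synthetic nodes are also used in graph condensation (Jin et al., 2022; Zheng et al., 2023; Kim et al., 2026). We know of no earlier consistency result or degree-dependent rate for these schemes with a convolution between two nonlinearities.

Our proofs borrow several classical ideas. Lin & Pinkus (1993) showed that ridge functions fail to span when a homogeneous polynomial vanishes on their directions. Our polynomials are determinants of moment matrices, which vanish on secant varieties (Iarrobino & Kanev, 1999). Our upper bound combines Maurey's sampling argument (Pisier, 1981) with the principle that equations of a secant variety vanish to high order on smaller secant varieties (see Sidman & Sullivant, 2009). The new work lies in making these ideas quantitative for the non-smooth arccosine kernel, uniformly in dimension.

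## 3 Background

We first write the models in terms of features rather than Gram matrices. Throughout, $c$ and $C$ are positive absolute constants that may change between lines.

### 3.1 The Arccosine Kernel in Terms of Features

The arccosine kernel (Cho & Saul, 2009) of two vectors at angle $\theta$ is $\|z\|\|z'\|\kappa(\cos\theta)$, where
$$\kappa(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}=\sum_{n\ge0}a_nt^n .$$
Expanding $\kappa''(t)=1/(\pi\sqrt{1-t^2})$ gives the known coefficients (Daniely et al., 2016). We have $a_0=1/\pi$, $a_1=1/2$, and $a_n=0$ for odd $n\ge3$. Moreover,
$$cn^{-5/2}\le a_n\le Cn^{-5/2}\ \text{ for even }n\ge2,\qquad \sum_na_n=\sum_nna_n=1. \tag{1}$$

For a real Hilbert space $H$, let $H^+$ be the direct sum of the symmetric tensor powers $\mathrm{Sym}^nH$ with $a_n>0$. We call the summands *blocks*. A feature map for the kernel is
$$\phi(z)=\|z\|\bigoplus_n\sqrt{a_n}\,(z/\|z\|)^{\otimes n}\in H^+,\qquad\phi(0)=0 .$$
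We use three immediate properties.

- **(F1)** The map $\phi$ preserves norms and is positively homogeneous. Since $\kappa(t)\ge t$, we have $\langle\phi(z),\phi(z')\rangle\ge\langle z,z'\rangle$, so $\phi$ is 1-Lipschitz.
- **(F2)** Block 0 contains a vector $o$ with $\|o\|^2=\pi$ and $\langle o,\phi(z)\rangle=\|z\|$. Block 1 gives a linear map $D:H^+\to H$ of norm $\sqrt2$ with $D\phi(z)=z$.
- **(F3)** Let $p$ be a homogeneous polynomial in finitely many bounded linear functionals, of degree $n$ with $a_n>0$. Then $p(z)/\|z\|^{n-1}=\langle w,\phi(z)\rangle$ for some $w\in H^+$.

We identify $p$ with its symmetric tensor. In orthonormal coordinates the monomials are then orthogonal, with $\|z^\alpha\|^2=\alpha!/|\alpha|!$.

### 3.2 Graph Convolutional NNGPs and Their Sparse Counterparts

Set $H_0=\mathbb R^d$ and $H_{\ell+1}=H_\ell^+$. A graph with weight matrix $A$ and inputs $x_v$ has features
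$$z_v^0=x_v,\qquad z_v^\ell=\sum_uA_{vu}\,\phi(z_u^{\ell-1})\quad(1\le\ell\le L),\qquad\psi_v=\phi(z_v^L). \tag{2}$$
The NNGP kernel is $K_{uv}=\langle\psi_u,\psi_v\rangle$. This is Algorithm 1 of Anson et al. at $\nu=\infty$, with the input scaling absorbed into $x_v$.

A *data graph* has nonzero inputs in $\mathbb R^d$, with $d\ge2$, and a nonnegative weight matrix $\hat A$ with positive diagonal. This covers the usual normalized adjacency with self-loops.

Inducing nodes have their own inputs and weight matrix $A_{\rm ii}$, and follow the same recursion. We take $A_{\rm ti}=0$, so they exchange no messages with the data. The inter-domain scheme is $A_{\rm ii}=I$. The sparse model restricts its output weights to the span $W$ of the inducing outputs $\psi_j$. With $Q=K_{\rm ti}K_{\rm ii}^{\dagger}K_{\rm it}$, the variance it leaves unexplained is
$$K_{vv}-Q_{vv}=\operatorname{dist}(\psi_v,W)^2 .$$

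### 3.3 Sparse Deep Kernel Machines

The DKM learns an inducing Gram matrix $G_{\rm ii}^\ell$ at each layer. Let $Z$ have as columns the inducing features given by the sum in Eq. (2), let $K=Z^*Z$, and define the positive operator $T_\ell$ by
$$T_\ell^2=I-ZK^{-1}Z^*+ZK^{-1}G^\ell_{\rm ii}K^{-1}Z^* .$$
If $K$ is singular, we work on its range. Taking inner products shows that the DKM propagation rules amount to applying $T_\ell$ to that sum, for data and inducing nodes alike. The admissible $T_\ell$ are the positive definite operators that equal the identity on the orthogonal complement of the columns of $Z$.

We write two-class problems with a single logit. For labels $y_v=\pm1$ and a posterior $\mathcal N(\mu,\Sigma)$ over $w\in W$, the sparse objective is
$$\mathcal L=-\sum_v\mathbb E_w\log\!\big(1+e^{-y_v\langle w,\psi_v\rangle}\big)-\mathrm{KL}\big(\mathcal N(\mu,\Sigma)\,\|\,\mathcal N(0,I_W)\big)-\frac\nu2\sum_{\ell=1}^L\operatorname{Tr}\big(T_\ell^2-I-\log T_\ell^2\big). \tag{3}$$
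It is maximized over the inducing inputs, the $T_\ell$, $\mu$ and $\Sigma$. The sparse NNGP fixes $T_\ell=I$. By the *exact NNGP* we mean Eq. (3) with $T_\ell=I$ and $W$ spanned by the outputs of all training nodes.

## 4 Methods

### 4.1 Inducing Graphs and Their Residuals

We say that an inducing graph has *fan-in* $k$ if each row of the real matrix $A_{\rm ii}$ has at most $k$ nonzero entries. For a data node $v$ in the NNGP, define

- $R_v^{\rm iso}$, the infimum of $K_{vv}-Q_{vv}$ over all finite sets of isolated inducing nodes;
- $R_v^{(k)}$, the same infimum over all finite inducing graphs of fan-in $k$.

Disjoint unions preserve both classes. Each residual is therefore the squared distance from $\psi_v$ to the closed span of all outputs that the class can produce.

We measure residuals relative to $m_v^2$, where
$$m_v=\sum_u(\hat A^L)_{vu}\|x_u\| .$$
Appendix A shows that $m_v^2/\pi\le K_{vv}\le m_v^2$, so this is a relative error.

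### 4.2 Witnesses

A vector $w$ orthogonal to every inducing output shows that the residual is at least $\langle w,\psi_v\rangle^2/\|w\|^2$. We call such a vector a *witness*.

Witnesses can be moved between layers. Applying $D$ repeatedly to Eq. (2) gives, on any graph,
$$D^{L-\ell}\psi_v=\sum_u(A^{L-\ell})_{vu}\,\phi(z_u^\ell),\qquad0\le\ell\le L. \tag{4}$$
At the first layer, every node of an inducing graph of fan-in $k$ lies in
$$S_k=\Big\{\textstyle\sum_{j=1}^kc_j\phi(x_j):c_j\in\mathbb R,\ x_j\in\mathbb R^d\Big\}.$$
If a nonzero $w\in H_2$ is orthogonal to $\phi(S_k)$, then $(D^{L-1})^*w$ is a witness by Eq. (4). Hence
$$R_v^{(k)}\ge\frac{\big(\sum_u(\hat A^{L-1})_{vu}\langle w,\phi(z_u^1)\rangle\big)^2}{2^{L-1}\|w\|^2}. \tag{5}$$

## 5 Analysis of the Residual in Graph Convolutional NNGPs

### 5.1 Isolated Inducing Nodes Are Limited by Heterophily

Draw nodes $u,u'$ independently with probabilities $(\hat A^L)_{vu}\|x_u\|/m_v$. Define the *local feature heterophily*
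$$\eta_v=1-\mathbb E\cos\angle(x_u,x_{u'})=1-\frac{\|(\hat A^LX)_v\|^2}{m_v^2}.$$
If the inputs are one-hot class indicators, $\eta_v$ is the probability that $u$ and $u'$ belong to different classes.

**Theorem 1.** *For every data graph and every node $v$,*
$$\frac{\eta_v^2}{\pi\,8^{L+1}}\le\frac{R_v^{\rm iso}}{m_v^2}\le46\,(L+1)^2\,\eta_v^{3/2}.$$
*For one-hot inputs, the upper bound can be replaced by $784\,(L+1)^2\eta_v^2$.*

In particular, the residual vanishes if and only if all inputs within $L$ hops of $v$ point in the same direction. For one-hot inputs at fixed depth, it has order exactly $\eta_v^2$.

The reason is that averaging different directions shortens a vector, and nothing shortens the features of an isolated node. The network can compute this loss of length as a linear function of its output features. That function is zero on every isolated node, so it is a witness. The proof is in Appendix A.

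The residual also affects inference. Consider regression with noise variance $\sigma^2$ and labels drawn from the model. Lemma 2 of Burt et al. (2019) bounds the expected KL divergence from the sparse variational posterior to the exact posterior below by $\operatorname{Tr}(K-Q)/(2\sigma^2)$. For any isolated inducing nodes chosen before the labels are seen, this is at least $\sum_vm_v^2\eta_v^2/(2\pi\sigma^28^{L+1})$.

### 5.2 Inducing Graphs of Bounded Fan-In

If isolated nodes fail, might pairs of nodes succeed? No fixed fan-in is exact on all graphs.

**Theorem 2.** *Suppose that $(\hat A^{L-1})_{vu}>0$, and that the nodes $u'$ with $\hat A_{uu'}>0$ carry at least $k+1$ pairwise non-collinear inputs. Then $R_v^{(k)}>0$. Consequently, if all inputs are pairwise non-collinear, then $R_v^{(k)}=0$ for all $v$ if and only if every row of $\hat A$ has at most $k$ nonzero entries.*

The proof is in Appendix B. Exactness thus requires matching the largest degree in the data. Our main result shows that accuracy requires much less.

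**Theorem 3.** *Let $R^*(k,L)$ be the supremum of $R_v^{(k)}/m_v^2$ over all data graphs, all dimensions $d\ge2$ and all nodes. For $k\ge2$ and $L\ge1$,*
$$\frac{c\,2^{-L}}{k^3(\log k)^{21/4}}\le R^*(k,L)\le\frac{C\,L^6}{k^3}.$$
*The upper bound is achieved with symmetric, signed matrices $A_{\rm ii}$. The lower bound holds on the complete graph with $k+1$ nodes and distinct one-hot inputs.*

Up to the logarithm, a node with arbitrarily many neighbours is no harder to approximate than a node with one neighbour too many.

The exponent has a simple origin. Sampling $k/2$ neighbours, as in Hamilton et al. (2017), approximates a feature with squared error $O(1/k)$. The other $k/2$ weights supply derivatives of order up to $k/2$ at the sampled point. Together they capture tensor powers of degree up to order $k^2$. By Eq. (1), the higher degrees carry variance of order $(k^2)^{-3/2}$.

The feature map is not twice differentiable, so this outline cannot be applied directly. Appendix C first separates its blocks by a weak limit. Appendix D constructs the matching witness.

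## 6 Separating Representation Learning from Approximation Error

Does the residual matter for prediction, and does it affect the comparison between DKMs and NNGPs? We answer both questions on a synthetic task in $\mathbb R^3$.

Fix $h\in[0,1]$. The training graph consists of $n$ independent, fully labelled 4-cycles. Each uses the standard normalization, with weight $1/3$ on a node and on each of its neighbours. There are two kinds of cycle.

- With probability $h$, the cycle is *homophilous*. All four nodes have the same uniformly random label $y$ and the input $ye_3$.
- Otherwise it is *heterophilous*. For a uniform angle $\alpha$, two opposite nodes have input $(\cos\alpha,\sin\alpha,0)$ and label $+1$. The other two have input $(-\sin\alpha,\cos\alpha,0)$ and label $-1$.

The expected edge homophily is $h$. In a heterophilous cycle, a node's label says whether its neighbours' inputs lie clockwise or anticlockwise of its own.

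The *risk* of a model is $\mathbb E\log(1+e^{-y_v\langle\mu,\psi_v\rangle})$ for a uniform node $v$ in a fresh cycle. We call a model *trained* if its objective in Eq. (3) is within 1 of the supremum.

**Theorem 4.** *Fix $L\ge1$, $h\in[0,1]$ and $\nu\in(0,\infty)$.*

1. *With probability tending to one as $n\to\infty$, every trained exact NNGP has risk $O((\log n)^{L+2}/n)$.*
2. *For the sparse NNGP with isolated inducing nodes, the infimum of the risk over all inducing sets and all output weights is $(1-h)\log2$.*
3. *There is a number $P_0$, depending only on $L$, such that the bound in part 1 also holds for every trained sparse DKM with at least $P_0$ isolated inducing nodes.*

*The implied constants depend only on $L$, $h$ and $\nu$.*

The proof is in Appendix E. An experimenter comparing the two sparse models would find an asymptotic gain of at least $(1-h)\log2$ from representation learning. No increase in the number of inducing points would remove it. Yet the fixed kernel already has vanishing risk at every $h$. Here the DKM's flexibility only compensates for the inducing scheme.

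## 7 Limitations

Theorem 4 shows that this confound can occur. It does not show that it explains the measurements of Anson et al., and we have run no experiments. Their node classification experiments also use an intra-domain scheme with $A_{\rm ti}\ne0$, further architectural variants, and an additional approximation in the hidden layers. Our theorems do not cover these.

Theorem 3 concerns the limit of unlimited inducing nodes. We do not bound the number needed, and the construction is badly conditioned. Its upper bound uses negative weights, and we do not determine the optimal rate with nonnegative ones. The logarithmic factor and the dependence on depth are not optimized.

## 8 Conclusion and Discussion

For graph convolutional NNGPs, the neighbourhoods of the inducing points are a resource that their number cannot replace. Isolated nodes leave an error governed by feature heterophily. Signed inducing graphs of fan-in $k$ reduce the worst-case error at the rate $k^{-3}$, up to a logarithm.

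This suggests a control for studies of representation learning. Anson et al. report full-rank NNGP results for five node classification datasets, all with homophily at least 0.65. On heterophilous datasets, a full-rank baseline or a sweep over fan-in would help to distinguish the limits of a fixed kernel from the limits of its approximation.

## A Residual of Isolated Inducing Nodes

Put $m_v^\ell=\sum_u(\hat A^\ell)_{vu}\|x_u\|$ and $s_v^\ell=z_v^\ell/m_v^\ell$. By homogeneity,
$$s_v^\ell=\mathbb E_u\,\phi(s_u^{\ell-1}),\qquad\text{where }\Pr(u)=\hat A_{vu}m_u^{\ell-1}/m_v^\ell. \tag{6}$$
We claim that
$$\pi^{-1/2}\le\|s_v^\ell\|\le1. \tag{7}$$
Both bounds hold at $\ell=0$, and the upper bound follows by induction. For the lower bound, define unit vectors $\omega_1=o/\sqrt\pi\in H_1$ and $\omega_{\ell+1}=\phi(\omega_\ell)$. We have $\langle s_v^1,\omega_1\rangle=\pi^{-1/2}$. Property (F1) and Eq. (6) then give $\langle s_v^\ell,\omega_\ell\rangle\ge\pi^{-1/2}$ for all $\ell\ge1$. Since $K_{vv}=m_v^2\|s_v^L\|^2$, this also proves the claim in Section 4.1.

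### A.1 The Lower Bound in Theorem 1

Write $o_\ell$ for the vector $o$ in $H_\ell$, and set $w=(D^L)^*o_1-o_{L+1}$. The two terms lie in different blocks, so $\|w\|^2\le\pi(2^L+1)\le\pi2^{L+1}$. By Eq. (4),
$$\langle w,\psi_v\rangle=m_v-\|z_v^L\|=m_v(1-\|s_v^L\|).$$
For an isolated node with input $x$, the same calculation gives $\|x\|-\|x\|=0$. Thus $w$ is a witness.

Let $b_v^\ell=D^\ell s_v^\ell=(\hat A^\ell X)_v/m_v^\ell$. Then $b_v^\ell=\mathbb E_ub_u^{\ell-1}$ and $b_u^{\ell-1}=D^\ell\phi(s_u^{\ell-1})$. Writing $\operatorname{Var}$ for mean squared distance from the mean,
$$1-\|s_v^\ell\|^2=\mathbb E_u(1-\|s_u^{\ell-1}\|^2)+\operatorname{Var}_u\phi(s_u^{\ell-1}),$$
$$1-\|b_v^\ell\|^2=\mathbb E_u(1-\|b_u^{\ell-1}\|^2)+\operatorname{Var}_ub_u^{\ell-1}.$$
The second variance is at most $2^\ell$ times the first, and $\|s_v^0\|=\|b_v^0\|=1$. Induction gives $1-\|b_v^\ell\|^2\le2^\ell(1-\|s_v^\ell\|^2)$. Hence $\eta_v\le2^{L+1}(1-\|s_v^L\|)$, and
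$$R_v^{\rm iso}\ge\frac{m_v^2\eta_v^2}{4^{L+1}\cdot\pi2^{L+1}} .$$

### A.2 The Upper Bounds in Theorem 1

For a unit vector $e$ and $\xi\perp e$, define
$$\Lambda_e(te+\xi)=t\phi(e)+\bigoplus_{n\ge1}n\sqrt{a_n}\,\mathrm{Sym}(e^{\otimes(n-1)}\otimes\xi),$$
where $\mathrm{Sym}$ is the orthogonal projection onto symmetric tensors. This map is a linear isometry because $\sum na_n=1$. For a unit vector $z$ at angle $\theta$ from $e$,
$$\langle\phi(z),\Lambda_ez\rangle=\cos\theta\,\kappa(\cos\theta)+\sin^2\!\theta\,\kappa'(\cos\theta)=1-\frac{\theta-\sin\theta\cos\theta}{\pi}.$$
So $\|\phi(z)-\Lambda_ez\|^2\le4\theta^3/(3\pi)$. A nonzero vector $s$ at angle $\theta$ from $e$ satisfies $\theta\le\pi\|s-e\|$, as one sees by considering $\theta\le\pi/2$ and $\theta>\pi/2$ separately. Therefore
$$\|\phi(s)-\Lambda_es\|\le4\|s-e\|^{3/2}\qquad\text{whenever }\|s\|\le1. \tag{8}$$

Fix $v$. Choose a unit vector $e^0$ with $b_v^L=\|b_v^L\|e^0$, and put $e^{\ell+1}=\phi(e^\ell)$. Then $e^{L+1}$ is the output of an isolated node.

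Let $t_u^\ell=m_u^\ell\|s_u^\ell-e^\ell\|^{3/2}$. Eq. (6), property (F1) and Jensen's inequality give $t^\ell\le\hat At^{\ell-1}$ entrywise. By Eq. (8), $\phi(z_u^\ell)$ equals $\Lambda_{e^\ell}z_u^\ell$ plus an error of norm at most $4t_u^\ell$.

Substitute this at every layer of Eq. (2). The linear terms compose to $m_v\|b_v^L\|e^{L+1}$, and the errors pass through isometries. Hence
$$\sqrt{R_v^{\rm iso}}\le4\sum_{\ell=0}^L(\hat A^{L-\ell}t^\ell)_v\le4(L+1)\,m_v\,\mathbb E\|s_u^0-e^0\|^{3/2},$$
where $u$ has the distribution in Section 5.1. Since $\mathbb E\|s_u^0-e^0\|^2=2(1-\|b_v^L\|)\le2\eta_v$, Jensen's inequality gives the general bound.

For one-hot inputs, $b_v^L$ is a probability vector. Let its largest entry be $1-\epsilon$, so that $\epsilon\le\eta_v$. The corresponding input is within $\sqrt2\epsilon$ of $b_v^L$, and hence within $2\sqrt2\epsilon$ of $e^0$. Every other input is within $\sqrt2$ of $e^0$. Thus
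$$\mathbb E\|s_u^0-e^0\|^{3/2}\le(2\sqrt2\epsilon)^{3/2}+2^{3/4}\epsilon\le7\eta_v,$$
which gives the second bound. ∎

## B The Threshold for Exactness

Let $\beta_0,\dots,\beta_k$ be homogeneous polynomials on $\mathbb R^d$ of the same degree $r\ge1$. By (F3), there is a bounded linear map $M$ from $H_1$ to symmetric $(k+1)\times(k+1)$ matrices with
$$M(\phi(x))_{ij}=\beta_i(x)\beta_j(x)/\|x\|^{2r-1}. \tag{9}$$
Each $M(\phi(x))$ is positive semidefinite with rank at most one. So $\det M$ vanishes on $S_k$.

Let $x_0,\dots,x_k$ be the non-collinear inputs in Theorem 2. Choose $\beta_i$ to be a product of $k$ linear forms that vanishes at each $x_j$ with $j\ne i$, but not at $x_i$. These inputs contribute a positive definite diagonal matrix to $M(z_u^1)$, so $\det M(z_u^1)>0$.

The polynomial $(\det M)^2$ has even degree. Property (F3) gives $w\in H_2$ with
$$\langle w,\phi(z)\rangle=(\det M(z))^2/\|z\|^{2k+1}.$$
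This function is nonnegative, vanishes on $S_k$, and is positive at $z_u^1$. Eq. (5) gives $R_v^{(k)}>0$.

For the final statement, take $v=u$ to be a node whose row has more than $k$ nonzero entries. If there is no such node, use a copy of the data graph as the inducing graph. ∎

## C The Upper Bound on the Rate

Set $J=\lfloor(k-4)/2\rfloor$. If $J<16L^2$, then $k\le35L^2$ and the bound follows from $R_v^{(k)}\le m_v^2$. So assume $J\ge16L^2$, which implies $J\ge k/3$.

Let $Z_0=\mathbb R^d$. Let $Z_\ell$ consist of all real linear combinations of at most $k-1$ elements of $\phi(Z_{\ell-1})$, and let $V_\ell$ be the closed span of $\phi(Z_{\ell-1})$.

Every element of $Z_L$ is the feature $z^L$ at the root of an undirected weighted tree of depth $L$, with at most $k-1$ children per node. To see this, put the inputs at the leaves and zeros elsewhere. A node at height $\ell$ has zero features before layer $\ell$, so messages sent away from the root do not affect the result. The tree has fan-in $k$, and therefore
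$$R_v^{(k)}\le m_v^2\operatorname{dist}(\phi(s_v^L),V_{L+1})^2 .$$

### C.1 Separating the Blocks

**Lemma 5.** *Let $\ell\ge1$, and let $y$ be a combination of at most $k-4$ elements of $\phi(Z_{\ell-1})$. Then $y^{\otimes n}$, placed in block $n$, lies in $V_{\ell+1}$ whenever $a_n>0$.*

*Proof.* Every $Z_\ell$ contains a two-dimensional subspace. This holds for $Z_0$, and it passes to the next layer because $\phi$ maps orthonormal pairs to linearly independent pairs.

Take orthonormal $e,\xi$ spanning such a subspace of $Z_{\ell-1}$, and set
$$g_\theta=\phi(\cos\theta\,e+\sin\theta\,\xi)+\phi(\cos\theta\,e-\sin\theta\,\xi)-2\phi(e).$$
Since $\kappa(\cos\theta)=1-\theta^2/2+\theta^3/(3\pi)+O(\theta^4)$ as $\theta\downarrow0$,
$$\|g_\theta\|^2=6+2\kappa(\cos2\theta)-8\kappa(\cos\theta)=\frac{8\theta^3}{3\pi}+O(\theta^4).$$
Each fixed block of $g_\theta$ is a second difference of a smooth function, and so is $O(\theta^2)$. The unit vectors $\hat g_\theta=g_\theta/\|g_\theta\|$ therefore converge weakly to zero.

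For $t>0$, the vector $y+t\hat g_\theta$ lies in $Z_\ell$. Its norm tends to $\rho=(\|y\|^2+t^2)^{1/2}$. Its $n$th tensor power converges weakly to $y^{\otimes n}$, as can be checked on product vectors. Hence
$$\phi(y+t\hat g_\theta)\rightharpoonup\bigoplus_n\sqrt{a_n}\,\rho^{1-n}y^{\otimes n}.$$
Closed subspaces are weakly closed, so this limit lies in $V_{\ell+1}$. Any $w\perp V_{\ell+1}$ thus satisfies $\sum_n\sqrt{a_n}\langle w_n,y^{\otimes n}\rangle\rho^{-n}=0$ for all $\rho>\|y\|$. Every coefficient of this power series in $1/\rho$ must vanish. ∎

### C.2 Expanding Around a Sparse Point

**Lemma 6.** *Let $\hat y\ne0$ be a combination of at most $J$ elements of $\phi(Z_{\ell-1})$. Let $0\ne z\in V_\ell$ make an angle $\theta$ with $\hat y$. Then*
$$\operatorname{dist}(\phi(z),V_{\ell+1})^2\le C\|z\|^2(\sin^2\!\theta/J)^{3/2}.$$

*Proof.* Let $j\le\min(J,n)$. Since $2J\le k-4$, Lemma 5 applies to $\hat y+\sum_{i=1}^jt_i\phi(y_i)$ for any $y_i\in Z_{\ell-1}$. Extracting the coefficient of $t_1\cdots t_j$ gives
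$$\mathrm{Sym}\big(\hat y^{\otimes(n-j)}\otimes\phi(y_1)\otimes\dots\otimes\phi(y_j)\big)\in V_{\ell+1}.$$
By multilinearity and closure, $\mathrm{Sym}(\hat y^{\otimes(n-j)}\otimes\xi^{\otimes j})\in V_{\ell+1}$ for all $\xi\in V_\ell$.

Write $z/\|z\|=\cos\theta\,\hat y/\|\hat y\|+\xi$, where $\xi\in V_\ell$ is orthogonal to $\hat y$. Put $p=\|\xi\|^2=\sin^2\theta$. The terms in the binomial expansion of $(z/\|z\|)^{\otimes n}$ are orthogonal, with squared norms $\binom njp^j(1-p)^{n-j}$. Those with $j\le J$ lie in $V_{\ell+1}$. Hence
$$\frac{\operatorname{dist}(\phi(z),V_{\ell+1})^2}{\|z\|^2}\le\sum_na_n\Pr\big(\mathrm{Bin}(n,p)>J\big)\le\sum_na_n\min\{1,(np/J)^2\}.$$
The last step is Markov's inequality for the second factorial moment. If $p=0$ the sum is zero. Otherwise, split it at $n=J/p$ and use Eq. (1). ∎

### C.3 Induction over Layers

We first construct points $\hat y_v^\ell\in Z_\ell$ with
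$$\|\hat y_v^\ell\|\le1,\qquad\|\hat y_v^\ell-s_v^\ell\|\le\ell/\sqrt J,$$
each using at most $J$ terms when $\ell\ge1$. Start with $\hat y_v^0=s_v^0$. By Eq. (6) and (F1), the mean $\mathbb E_u\phi(\hat y_u^{\ell-1})$ is within $(\ell-1)/\sqrt J$ of $s_v^\ell$. An average of $J$ independent samples has mean squared distance at most $1/J$ from this mean. Some realization therefore has the required properties.

Let $\epsilon_\ell=\max_v\operatorname{dist}(\phi(s_v^\ell),V_{\ell+1})$, so that $\epsilon_0=0$. Fix $v$, and let $z$ be the projection of $s_v^\ell$ onto $V_\ell$. Eq. (6) gives $\|s_v^\ell-z\|\le\epsilon_{\ell-1}$.

Because $\hat y_v^\ell\in V_\ell$, both $\|z-\hat y_v^\ell\|$ and $\|z-s_v^\ell\|$ are at most $\ell/\sqrt J\le1/4$. By Eq. (7), we then have $1/4\le\|z\|\le1$ and $\hat y_v^\ell\ne0$. The angle in Lemma 6 thus satisfies $\sin^2\theta\le16\ell^2/J$. Using (F1) once more,
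$$\epsilon_\ell\le\epsilon_{\ell-1}+C\ell^{3/2}J^{-3/2}.$$
Summing gives $\epsilon_L^2\le CL^5J^{-3}$, which proves the upper bound in Theorem 3. ∎

## D The Lower Bound on the Rate

Take $d=k+1$ nodes with inputs $e_1,\dots,e_d$, and let every entry of $\hat A$ equal $1/d$. Then $m_v=1$, and every node has first-layer feature $z_*=d^{-1}\sum_i\phi(e_i)$. Put $\omega=z_*/\|z_*\|$.

### D.1 A Polynomial That Vanishes on Sparse Points

Set
$$r=\lceil3+2\log_2d\rceil,\qquad\delta=2^{1-r}\le\frac1{4d^2},\qquad N=\frac{2rd^2}{a_{2r}} .$$
Use Eq. (9) with $\beta_i(x)=\langle e_i,x\rangle^r$ for $1\le i\le d$, rescaled so that $M(\omega)=I$. Explicitly, $M(z)_{ij}=\langle\mu_{ij},z\rangle$, where
$$\mu_{ij}=d\,\|z_*\|\,a_{2r}^{-1/2}\,\mathrm{Sym}(e_i^{\otimes r}\otimes e_j^{\otimes r})$$
lies in block $2r$. The vectors $\mu_{ij}$ with $i\le j$ are orthogonal. Since $\|z_*\|\le1$ and $\binom{2r}r\ge2^r$,
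$$\|\mu_{ii}\|^2\le d^2/a_{2r},\qquad\|\mu_{ij}\|^2\le2^{-r}d^2/a_{2r}\quad(i\ne j).$$

The determinant of $M$ vanishes on $S_k$. We multiply it by factors that flatten it near $\omega$. Let $g(t)=\sum_{j<r}(1-t)^j$, so that $t\,g(t)=1-(1-t)^r$, and define
$$F(z)=\det M(z)\prod_{i=1}^dg(M(z)_{ii}).$$
Then $F(\omega)=1$ and $\deg F\le dr$. For $n\ge N$, define the homogeneous polynomial
$$p_n(z)=t^nF(z/t),\qquad t=\langle\omega,z\rangle.$$
Since $n\ge dr$, it is divisible by $\det M$, and so vanishes on $S_k$. Also $p_n(\omega)=1$.

### D.2 Its Norm

**Lemma 7.** *For every $n\ge N$, we have $\|p_n\|^2\le5$.*

*Proof.* Write $F(\omega+\xi)=\sum_jF_j(\xi)$, with $F_j$ homogeneous of degree $j$. For $\xi\perp\omega$, we have $p_n(t\omega+\xi)=\sum_jt^{n-j}F_j(\xi)$. Restricting $F_j$ to $\omega^\perp$ does not increase its norm. The formula for monomial norms and $j\le dr\le n/2$ then give
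$$\|p_n\|^2\le\sum_j\frac{\|F_j\|^2}{\binom nj}\le\sum_jj!\,(2/n)^j\|F_j\|^2=\mathbb E\big|F(\omega+\sqrt{2/n}\,\zeta)\big|^2 .$$
Here $\zeta$ is a standard complex Gaussian vector in the complexified span of the $\mu_{ij}$. The last equality holds because monomials in $\zeta$ are orthogonal, with $\mathbb E|\zeta^\alpha|^2=\alpha!$ (Bargmann, 1961).

At this random point, $M=I+E$. The entries $E_{ij}$ with $i\le j$ are independent, centred complex Gaussians. By the choice of $N$, their variances are at most $1/r$ on the diagonal and at most $2^{-r}/r$ off it. Consequently,
$$\mathbb E|M_{ii}\,g(M_{ii})|^2\le1+r!/r^r\le1+\delta,\qquad\mathbb E|g(M_{ii})|^2\le\sum_{j<r}j!/r^j\le r .$$

Expand the determinant in $F$ over permutations, and consider one that moves exactly $j$ indices. Each off-diagonal variable appears at most twice in its term. A centred complex Gaussian satisfies $\mathbb E|E_{ij}|^4=2(\mathbb E|E_{ij}|^2)^2$. By independence, the term has second moment at most
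$$(1+\delta)^d\big(r\cdot2\cdot2^{-r}/r\big)^j=(1+\delta)^d\delta^j .$$
There are at most $d^j$ such permutations. The triangle inequality in $L^2$ gives
$$\|p_n\|\le(1+\delta)^{d/2}\sum_{j\ge0}(d\sqrt\delta)^j\le2e^{1/(8d)}<\sqrt5 .\qquad∎$$

### D.3 The Witness

Let $w=\bigoplus_{n\ge N}\sqrt{a_n}\,p_n$ and $\tau=\sum_{n\ge N}a_n$. Then $w\perp\phi(S_k)$, $\|w\|^2\le5\tau$ and $\langle w,\phi(z_*)\rangle=\|z_*\|\tau$. Eqs. (5), (7) and (1) give
$$R_v^{(k)}\ge\frac{\tau}{5\pi\,2^{L-1}}\ge c\,2^{-L}N^{-3/2}.$$
Finally, $N\le Cd^2r^{7/2}\le Ck^2(\log k)^{7/2}$. This completes the proof of Theorem 3. ∎

## E Details of the Classification Task

Identify the plane $e_3^\perp$ with $\mathbb C$. A heterophilous node is described by its input $x$ on the unit circle and its label $y$. These are independent and uniform, and the node's neighbours have input $iyx$.

### E.1 The Sparse NNGP

Given an inducing input $x_j$, choose a reflection $O$ of $\mathbb R^3$ that fixes $e_3$ and $x_j$. It reverses the orientation of the plane. It therefore maps the heterophilous node $(x,y)$, with its whole cycle, to the node $(Ox,-y)$.

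This map preserves the distribution of $(x,y)$. It also preserves $\langle\psi_j,\psi_v\rangle$, which depends only on inner products of inputs. Hence $\mathbb E[y_v\langle\psi_j,\psi_v\rangle]=0$ on heterophilous cycles. By linearity, the same holds with any $\mu\in W$ in place of $\psi_j$. Jensen's inequality bounds the loss on these cycles below by $\log2$.

Conversely, use inducing inputs $\pm e_3$, with outputs $\psi_\pm$, and let $\mu=t(\psi_+-\psi_-)$. Reflection in the plane shows that the logit is zero on heterophilous cycles. On homophilous cycles it equals $y_vt\|\psi_+-\psi_-\|^2/2$. Here $\psi_+\ne\psi_-$, because $\phi$ is injective by (F2). Letting $t\to\infty$ proves part 2 of Theorem 4.

### E.2 A Separator for the Exact NNGP

Write $x=(x',x'')\in\mathbb C\times\mathbb R$. By (F3), there is a linear map $\gamma=(\gamma_0,\gamma_1,\gamma_2,\gamma_3)$ from $H_1$ to $\mathbb R\times\mathbb C^2\times\mathbb R=\mathbb R^6$ with
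$$\gamma\phi(x)=\big(\|x\|,\ x',\ (x')^2/\|x\|,\ x''\big).$$
Let $\bar z_v=\sum_u\hat A_{vu}\phi(x_u)$. On homophilous and heterophilous nodes respectively,
$$\gamma\bar z_v=(1,0,0,y),\qquad\gamma\bar z_v=\big(1,\ x(1+2iy)/3,\ -x^2/3,\ 0\big).$$
The quartic $\gamma_0\operatorname{Im}(\gamma_1^2\overline{\gamma_2})$ equals $0$ in the first case and $-4y/27$ in the second. Both $\|\bar z_v\|$ and $\|\gamma\bar z_v\|$ are constant over heterophilous nodes.

Define targets $y_v^\ell=y_v$ on homophilous nodes and $y_v^\ell=(-3)^{L-\ell}y_v$ on heterophilous nodes. Then $\hat Ay^\ell=y^{\ell+1}$ and $y^L=y$. Applying (F3) to the quartic and to $\gamma_3$ gives vectors $w_1\in H_2$ and $w_0\in(\mathbb R^6)^+$ such that, at every possible node,
$$\langle w_1,\phi(\bar z_v)\rangle=\langle w_0,\phi(\gamma\bar z_v)\rangle=y_v^1. \tag{10}$$
By Eq. (4), the vector $(D^{L-1})^*w_1$ gives logit $y_v$ at every node. Projecting it onto $W$ preserves the training logits and does not increase its norm.

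### E.3 A Separator for the Sparse DKM

Fix $\epsilon=2^{-L}$. We construct finitely many isolated inducing nodes, including ones with inputs $\pm e_3$, and admissible operators $T_\ell$. We also construct vectors $w^\ell$ in the span of the inducing features $\phi(z_j^\ell)$ such that, at every possible data node,
$$|\langle w^\ell,\phi(z_v^\ell)\rangle-y_v^\ell|\le2^{\ell-1}\epsilon. \tag{11}$$

**First layer.** Project $w_0$ onto the closed span of $\phi(\mathbb R^6)$, and approximate the result by a finite sum $\sum_j\alpha_j\phi(c_j)$. We can arrange that Eq. (10) then holds with uniform error at most $\epsilon/3$.

For each $j$, add an inducing node at a distinct point $\xi_j$ of the open upper unit hemisphere, other than its pole. Consider $(x'')^2|x'|^2$ times a product of squares of linear forms. A suitable choice gives an even homogeneous polynomial that equals one at $\xi_j$ and zero at the other chosen points. It also vanishes on all data inputs.

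By (F3), these polynomials define linear functionals on $H_1$. Adding multiples of them to the coordinates of $\gamma$, we obtain a map with $\gamma\phi(\xi_j)=c_j$, while every $\gamma\bar z_v$ is unchanged.

The six coordinates of this map are represented by vectors in $H_1$. Project them onto the closed span of $\phi(\mathbb R^3)$, which changes none of the values just used. Approximate them by finite combinations of vectors $\phi(x)$, and add these inputs $x$ to the inducing set. For a sufficiently accurate approximation $\tilde\gamma$, the function
$$\sum_j\alpha_j\big\langle\phi(\tilde\gamma\phi(\xi_j)),\phi(\tilde\gamma\bar z_v)\big\rangle$$
is uniformly within $2\epsilon/3$ of $y_v^1$.

Take $T_1^2=I+\lambda^2\tilde\gamma^*\tilde\gamma$, which is admissible. As $\lambda\to\infty$, we have $\lambda^{-2}\langle T_1z,T_1z'\rangle\to\langle\tilde\gamma z,\tilde\gamma z'\rangle$ uniformly on bounded sets. The arccosine kernel is a continuous, homogeneous function of the Gram matrix. So $w^1=\lambda^{-2}\sum_j\alpha_j\phi(T_1\phi(\xi_j))$ satisfies Eq. (11) for large $\lambda$.

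**Later layers.** Given $w^\ell$, take $T_{\ell+1}^2=I+\lambda^2w^\ell(w^\ell)^*$, which is admissible. The numbers
$$t_v=\sum_u\hat A_{vu}\langle w^\ell,\phi(z_u^\ell)\rangle$$
are within $2^{\ell-1}\epsilon$ of $y_v^{\ell+1}$. The inducing nodes at $\pm e_3$ have the same features as homophilous data nodes, so their corresponding values satisfy $t_+>0>t_-$.

Since $\kappa(1)=1$ and $\kappa(-1)=0$, as $\lambda\to\infty$ we have, uniformly in $v$,
$$\lambda^{-2}\langle\phi(z_\pm^{\ell+1}),\phi(z_v^{\ell+1})\rangle\to|t_\pm|\max(\pm t_v,0).$$
Set $w^{\ell+1}=\lambda^{-2}\big(\phi(z_+^{\ell+1})/t_+-\phi(z_-^{\ell+1})/|t_-|\big)$. Its values converge uniformly to $t_v$, so Eq. (11) holds at layer $\ell+1$ for large $\lambda$.

At the last layer, $y_v\langle w^L,\psi_v\rangle\ge1/2$. The construction depends only on $L$, and remains admissible if more inducing nodes are added. Let $P_0$ be the number it uses.

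### E.4 From Separators to Trained Models

In both models we now have a vector $w\in W$ with training margin at least $1/2$. Its norm, the feature norms and the trace terms in Eq. (3) are bounded independently of $n$.

Choose $\mu=2(\log n)w$ and $\Sigma=I_W$. Each signed training logit is Gaussian, with mean at least $\log n$ and bounded variance. Since $\log(1+e^{-t})\le e^{-t}$, the total expected training loss is $O(1)$. The output KL term is $O(\log^2n)$.

Every trained model therefore has $\mathcal L\ge-B$, with $B=O(\log^2n)$. All three penalties in Eq. (3) are nonnegative, so each is at most $B$. This has three consequences.

- By Jensen's inequality, the total training loss of the mean logits is at most $B$.
- The output weights satisfy $\|\mu\|^2\le2B$.
- Since $t-1-\log t\ge t/2-1$, we have $\|T_\ell\|^2\le2+4B/\nu$.

The matrix $\hat A$ is row-stochastic, and both $\phi$ and the loss are 1-Lipschitz. The average loss on a heterophilous cycle is therefore a Lipschitz function of $\alpha$, with constant
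$$\Gamma=\|\mu\|\prod_\ell\|T_\ell\|=O((\log n)^{L+1}).$$

If $h<1$, divide the circle into $I_n=\lfloor(1-h)n/(2\log n)\rfloor$ equal arcs. Each arc contains no training angle with probability at most $n^{-2}$. So, with probability tending to one, every arc contains one. Comparing each angle with a training angle in its arc bounds the heterophilous risk by
$$(B+2\pi\Gamma)/I_n=O((\log n)^{L+2}/n).$$

If $h>0$, then with probability tending to one each of the two homophilous cycles occurs at least $hn/4$ times. The homophilous risk is then $O(B/n)$. This proves parts 1 and 3 of Theorem 4. ∎
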